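\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathbb D}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ee}{{\rm e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{frontmatter}
\title{Worst-case convergence rates of finite element shape gradients of Dirichlet eigenvalues over Lipschitz and convex polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shape optimization algorithms evaluate shape gradients on polytopes that change with the iteration and with the mesh, whereas the available error estimates concern one fixed domain. We determine the worst-case errors over classes of polytopes with arbitrarily many faces. We consider a simple Dirichlet eigenvalue with spectral gap bounded below, and linear elements on quasi-uniform meshes in two and three dimensions. Measured against Lipschitz velocity fields, the volume formula has worst-case error of exact order $h|\log h|^{1/2}$ over polytopes of bounded Lipschitz character, and $h$ over convex polytopes lying between two fixed balls. Measured against bounded normal velocities, the boundary formula has worst-case error of exact order $h|\log h|$ over the convex class, and it does not converge uniformly over the Lipschitz class. The examples concern the first eigenvalue and work for every quasi-uniform mesh. The two logarithms are produced by lacunary conformal images of the disk and by regular polygons, respectively.
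\end{abstract}
\end{frontmatter}

\section{Introduction}
Optimizing an eigenvalue with respect to the domain is a basic task in structural mechanics and acoustics \cite{Henrot}. Gradient type methods for this task need the Eulerian derivative of the eigenvalue along a velocity field $\V$. It can be written as a volume integral or, following Hadamard, as a boundary integral \cite{DZ}. The two expressions give different numbers once the eigenfunction $u$ is replaced by a finite element approximation, so one has to choose between them.

Hiptmair, Paganini and Sargheini \cite{HPS} showed for source problems that the volume formula is of second order for smooth fields, while their bound for the boundary formula is of first order. Zhu and Hu \cite{ZH} carried this comparison over to eigenvalues in dimension $d=2,3$. For the volume formula they state the bound $Ch^{2s}|\V|_{W^{1,\infty}}$ when $u\in H^{1+s}$ (see, however, Remark \ref{rem:fixed}), and a second order bound for smoother $u$ and $\V$. For the boundary formula they obtain $Ch|\log h|^{1-1/d}\|\V\cdot n\|_{L^\infty}$ when $u\in W^{2,\infty}$. Gong and Zhu \cite{GZ} improved the boundary formula by correcting the normal derivative. Errors in normal derivatives are estimated in \cite{HMW,PW}, and recent pointwise estimates for the Ritz projection on a convex polytope are in \cite{DRS}. In these works the domain is fixed, and the constants depend on it through corner exponents or higher norms of the solution.

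In this paper, we ask which rates hold uniformly in the domain. There are three reasons to do so. First, in an algorithm that moves the mesh, every boundary node becomes a corner, so the domain changes with $h$. Second, the usual admissible classes control only the Lipschitz character or convexity, and neither controls $|u|_{W^{2,\infty}}$. Third, steepest descent in the Lipschitz topology \cite{DHH} measures the derivative in the dual of $W^{1,\infty}$, and does so along a whole sequence of domains.

We use the operator norms of the two bounds quoted from \cite{ZH}. For a simple Dirichlet eigenvalue with spectral gap bounded below, linear elements, quasi-uniform meshes and $d=2,3$, the worst-case errors have the following exact orders.
\begin{center}
\begin{tabular}{l|cc}
 & convex polytopes & Lipschitz polytopes\\ \hline
volume formula, $|\V|_{W^{1,\infty}(\Omega)}\le1$ & $h$ & $h|\log h|^{1/2}$\\
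boundary formula, $\|\V\cdot n\|_{L^\infty(\partial\Omega)}\le1$ & $h|\log h|$ & $1$
\end{tabular}
\end{center}
The upper bounds hold for all values of the parameters that define the two classes in Section 2. The lower bounds hold for the first eigenvalue and certain fixed values of these parameters. The two logarithmic entries are the main results, and to our knowledge both their upper and their lower bounds are new. We also construct a single $C^1$ domain whose polygonal approximations give the volume formula an error of at least $ch|\log h|^{1/2}/\log|\log h|$ for all small $h$.

Several ideas are borrowed. The exponent $1/2$ has a counterpart in function theory: by Baranov and Kayumov \cite{BK}, the largest area integral of $|B'|$ over Blaschke products of degree $n$ is of order $\sqrt{\log n}$. Our example uses an interpolation theorem of Paley, with the construction of Fournier \cite{Fournier}. Duality combined with local energy estimates on boundary layers is a technique that stems from \cite{NS} and is used in \cite{HMW,PW}. Testing with face bubbles is standard in \emph{a posteriori} analysis \cite{Verfurth}.

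Section 2 sets up the problem and collects estimates with uniform constants. Section 3 proves the upper bounds, and Section 4 constructs the examples. Section 5 concludes.

\section{Problem formulation}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a polytope with connected boundary $\Gamma$ and outer normal $n$. Put $\delta(x)=\dist(x,\Gamma)$. We consider two classes, with no restriction on the number of faces.
\begin{itemize}
\item $\mathcal L=\mathcal L(L,r_0,R)$ consists of the polytopes $\Omega\subset B(0,R)$ which, in each ball $B(y,r_0)$ with $y\in\Gamma$, coincide with a rotated epigraph of an $L$-Lipschitz function.
\item $\mathcal C=\mathcal C(r_0,R)$ consists of the convex polytopes with $B(0,r_0)\subset\Omega\subset B(0,R)$.
\end{itemize}
Every class $\mathcal C$ is contained in some class $\mathcal L$. We write $\|\cdot\|_A$ for the norm of $L^2(A\cap\Omega)$, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Sets such as $\{\delta>t\}$ are subsets of $\Omega$, and $A^t$ is the open $t$-neighbourhood of $A$.

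Let $(\lambda,u)$ be the $k$th eigenpair of
\begin{equation*}
-\Delta u=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma,\qquad \|u\|=1.
\end{equation*}
We assume throughout that $\lambda$ is simple, with distance at least $\gamma>0$ from the other eigenvalues.

\subsection{Uniform a priori estimates for Laplace eigenvalue problems}
Fix $\rho>0$. A conforming simplicial mesh of $\Omega$ is \emph{admissible of size $h$} if each element has diameter at most $h$ and contains a ball of radius $\rho h$. All meshes below are admissible. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions. Let $(\lambda_h,u_h)$ be the $k$th eigenpair of
\begin{equation*}
(\nabla u_h,\nabla v_h)=\lambda_h(u_h,v_h)\quad\forall v_h\in V_h,\qquad \|u_h\|=1,\quad (u,u_h)\ge0 .
\end{equation*}
\emph{The positive constants $c$, $C$, $h_0$ depend only on $d$, $k$, $\gamma$, $\rho$ and the parameters of the class. We always assume $h\le h_0$.} Since $\Omega$ contains a ball of radius $c$, we have $\lambda\le C$.

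Denote by $P_h$ the Ritz projection, by $I_h$ the nodal interpolation, and by $\Pi$ the Scott--Zhang projection \cite{SZ}, which maps $H^1_0(\Omega)$ onto $V_h$. Let $\omega_K$ be the patch of an element $K$ and $p=2d/(d+2)$. Then
\begin{equation}\label{SZ}
h^{-1}\|v-\Pi v\|_K+\|\nabla(v-\Pi v)\|_K\le C\min\big\{\|\nabla v\|_{\omega_K},\ \|\nabla^2v\|_{L^p(\omega_K)},\ h\|\nabla^2v\|_{\omega_K}\big\}.
\end{equation}
The last two bounds follow from the first by subtracting an affine function and using the Sobolev--Poincar\'e inequality.

Let $Tf\in H^1_0(\Omega)$ solve $-\Delta Tf=f$. On convex domains $\|\nabla^2Tf\|\le\|f\|$, and on $\mathcal L$ we have Hardy's inequality $\|v/\delta\|\le C\|\nabla v\|$ for $v\in H^1_0(\Omega)$ \cite{Grisvard}. We also use two theorems on a harmonic function $v$ in a bounded Lipschitz domain $G$. Their constants depend only on the Lipschitz character of $G$.
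\begin{itemize}
\item[(A)] (Dahlberg \cite{Dahlberg}.) If $v\in C(\overline G)$, then $\int_G\dist(x,\partial G)|\nabla v|^2\dd x\le C\|v\|^2_{L^2(\partial G)}$.
\item[(B)] (Jerison and Kenig \cite{JK81}, Verchota \cite{Verchota}.) If $v\in H^1(G)$ has trace in $H^1(\partial G)$, then the nontangential maximal function of $\nabla v$ satisfies $\|(\nabla v)^*\|_{L^2(\partial G)}\le C\|v\|_{H^1(\partial G)}$.
\end{itemize}
The first lemma puts known consequences of (A) and (B) in the form we need (cf.\ \cite{JK95}).

\begin{lemma}\label{lem:reg}
Let $\Omega\in\mathcal L$ and $t>0$. If $v$ is harmonic in $\{\delta>t\}$, then
\begin{equation}\label{square}
\int_{\{\delta>4t\}}\delta|\nabla v|^2\dd x\le Ct\int_{\{\delta>t\}}\delta^{-2}v^2\dd x .
\end{equation}
If $z=Tf$ with $f\in L^2(\Omega)$, then
\begin{equation}\label{strip}
\|\nabla z\|^2_{\{\delta<t\}}\le Ct\|f\|^2,\qquad \int_\Omega\delta|\nabla^2z|^2\dd x\le C\|f\|^2 .
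\end{equation}
\end{lemma}
\begin{proof}
Where $\Omega$ is the epigraph of $\phi$, the set $\{\delta>s\}$ is the epigraph of the $L$-Lipschitz function $\sup_{|y'|\le s}\big(\phi(\cdot+y')+\sqrt{s^2-|y'|^2}\big)$. So these sets have a uniform Lipschitz character for $s\le2t_0$, with $t_0$ depending only on the class. For $t\le t_0$, apply (A) on $\{\delta>s\}$ and average over $s\in(t,2t)$ by the coarea formula. This gives (\ref{square}). For $t>t_0$ it follows from Caccioppoli's inequality.

Write $z=w-v$, where $w$ is the Newtonian potential of $f$. Then $\|w\|_{H^2(\Omega)}\le C\|f\|$, and $v$ is harmonic with $\|v\|_{H^1(\Gamma)}\le C\|f\|$. For small $t$, the first bound in (\ref{strip}) holds for $w$ by the trace theorem on the sets $\{\delta>s\}$, and for $v$ by (B). For the other $t$ it is the energy estimate. Summing over dyadic layers gives $t\int_{\{\delta>t\}}\delta^{-2}|\nabla v|^2\le C\|f\|^2$. Now apply (\ref{square}) to the derivatives of $v$ and let $t\to0$.
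\end{proof}

\begin{lemma}\label{lem:eig}
Put $\eta=h^{1/2}$ if $\Omega\in\mathcal L$, and $\eta=h$ if $\Omega\in\mathcal C$. Then $\|\nabla(Tf-P_hTf)\|\le C\eta\|f\|$, and
\begin{equation*}
\|\nabla(u-u_h)\|^2+|\lambda-\lambda_h|+\|u-u_h\|+\|\nabla(P_hu-u_h)\|\le C\eta^2 .
\end{equation*}
\end{lemma}
\begin{proof}
On $\mathcal C$ the first claim follows from $H^2$ regularity. On $\mathcal L$, use the first bound in (\ref{SZ}) on elements within distance $2h$ of $\Gamma$, the third bound on the others, and then (\ref{strip}).

Put $T_h=P_hT$. Since $((T-T_h)f,g)=(\nabla(T-T_h)f,\nabla(T-T_h)g)$, the operator $T-T_h$ has norm at most $C\eta^2$ on $L^2(\Omega)$. Weyl's inequality gives $|\lambda^{-1}-\lambda_h^{-1}|\le C\eta^2$, and hence $\|(T-\lambda^{-1})u_h\|\le C\eta^2$. By the spectral gap, $\|u-u_h\|\le C\eta^2$. The remaining bounds follow from $P_hu-u_h=T_h(\lambda u-\lambda_hu_h)$ and $u=T(\lambda u)$.
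\end{proof}

The next lemma is a variant of the local energy estimates of \cite{NS,DGS}. It allows us to subtract an arbitrary function $H$ in the pollution term.

\begin{lemma}\label{lem:local}
Let $\Omega\in\mathcal L$, $z,H\in H^1_0(\Omega)$, $e=z-P_hz$ and $e_I=z-\Pi z$. For every measurable set $A$ and every $t\ge8h$,
\begin{equation*}
\|\nabla e\|_A\le C\big(\|\nabla e_I\|_{A^t}+\|\nabla H\|_{A^t}+t^{-1}\|e-H\|_{A^t}\big).
\end{equation*}
\end{lemma}
\begin{proof}
Set $w_h=\Pi(e-H)$ and $w=w_h-e=-e_I-\Pi H$. Take a cutoff $\chi$ that equals $1$ on $A$, is supported in $A^{t/2}$, and satisfies $|\nabla^m\chi|\le Ct^{-m}$ for $m\le2$. Let $U$ be the union of the elements meeting its support. Put $\psi=\chi^2w_h$, $X=\|\chi\nabla w_h\|$ and $Y=t^{-1}\|w_h\|_U$. As $w_h$ is piecewise linear,
\begin{equation*}
\|\nabla\psi\|+\tfrac th\|\nabla(\psi-I_h\psi)\|\le C(X+Y),\qquad \tfrac ht\|\nabla w_h\|_U\le CY .
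\end{equation*}
Galerkin orthogonality for $e=w_h-w$ yields
\begin{align*}
X^2&=(\nabla w,\nabla\psi)+(\nabla(w_h-w),\nabla(\psi-I_h\psi))-2(\chi\nabla w_h,w_h\nabla\chi)\\
&\le C(\|\nabla w\|_U+Y)(X+Y).
\end{align*}
Hence $\|\nabla e\|_A\le C(\|\nabla w\|_U+Y)$. Finally, $w_h=(e-H)-e_I+(H-\Pi H)$ and $\Pi e_I=0$, so (\ref{SZ}) applied to $e_I$ and $H$ gives the claim.
\end{proof}

\subsection{Shape sensitivity analysis}
Define the tensor
\begin{equation*}
S=(|\nabla u|^2-\lambda u^2)I-2\nabla u\otimes\nabla u,
\end{equation*}
and let $S_h$ be the same expression in $(\lambda_h,u_h)$. For $\V\in W^{1,\infty}(\Omega)^d$ and $\V_n=\V\cdot n$, the volume and boundary expressions of the Eulerian derivative are \cite{DZ,Henrot,ZH}
\begin{equation*}
\lambda'(\Omega;\V)_\Omega=\int_\Omega S:{\rm D}\V\dd x,\qquad
\lambda'(\Omega;\V)_{\partial\Omega}=-\int_\Gamma(\partial_nu)^2\V_n\dd s .
\end{equation*}
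Their approximations use $S_h$ and $\partial_nu_h$. The errors in the operator norms are
\begin{align*}
\mathcal E_\Omega&=\sup_{|\V|_{W^{1,\infty}(\Omega)}\le1}\Big|\int_\Omega(S-S_h):{\rm D}\V\dd x\Big|,\\
\mathcal E_{\partial\Omega}&=\sup_{\|\V_n\|_{L^\infty(\Gamma)}\le1}\Big|\int_\Gamma\big((\partial_nu)^2-(\partial_nu_h)^2\big)\V_n\dd s\Big|
=\big\|(\partial_nu)^2-(\partial_nu_h)^2\big\|_{L^1(\Gamma)} .
\end{align*}
The last equality holds because $\V_n$ can be any smooth function supported in the open faces of $\Omega$.

\section{Uniform error estimates of approximate shape gradients}

\subsection{Volume type}
The key is a weighted estimate without a logarithmic loss. Horger, Melenk and Wohlmuth \cite[proof of Theorem 3.3]{HMW} obtain such an estimate with weight $(\delta+h)^{1/2-\varepsilon}$, assuming $H^{3/2+\varepsilon}$ regularity. That regularity is not uniform on $\mathcal L$, so we need the endpoint $\varepsilon=0$. We reach it by splitting the residual into dyadic layers and applying (\ref{square}) to the harmonic field generated by each layer.

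\begin{lemma}\label{lem:weighted}
Let $\Omega\in\mathcal L$, $f\in L^2(\Omega)$ and $z=Tf$. Then
\begin{equation*}
\|(\delta+h)^{1/2}\nabla(z-P_hz)\|\le Ch\|f\| .
\end{equation*}
\end{lemma}
\begin{proof}
Let $\|f\|=1$, $e=z-P_hz$ and $t_j=2^jh$. Put $A_0=\{\delta\le h\}$, $A_j=\{t_{j-1}<\delta\le t_j\}$ for $j\ge1$, and
\begin{equation*}
a_j=\|\nabla e\|_{A_j},\qquad X=\Big(\sum_jt_ja_j^2\Big)^{1/2},\qquad \Sigma=h^{1/2}\sum_ja_j .
\end{equation*}
These sums are finite, and we must show $X\le Ch$. Define $e_j\in H^1_0(\Omega)$ by
\begin{equation*}
(\nabla e_j,\nabla v)=\int_{A_j}\nabla e\cdot\nabla(v-\Pi v)\dd x\qquad\forall v\in H^1_0(\Omega).
\end{equation*}
By Galerkin orthogonality, $e=\sum_je_j$. Since $\Pi$ is local, $e_j$ is harmonic in $\{\delta>3t_j\}$.

First, we claim that
\begin{equation}\label{bj}
b_j:=\|e_j/(\delta+t_j)\|\le C2^{-j}a_j .
\end{equation}
Let $f_j=e_j/(\delta+t_j)^2$ and $z_j=Tf_j$. Then $\|f_j\|\le b_j/t_j$, and Hardy's inequality gives $\|\nabla z_j\|\le Cb_j$. By interior regularity, $\|\nabla^2z_j\|_{\{\delta>t_j/4\}}\le Cb_j/t_j$. Using the third bound in (\ref{SZ}) for $j\ge3$ and the first for $j\le2$, we get
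\begin{equation*}
b_j^2=(\nabla e_j,\nabla z_j)\le a_j\|\nabla(z_j-\Pi z_j)\|_{A_j}\le C2^{-j}a_jb_j .
\end{equation*}
This proves (\ref{bj}). Inequality (\ref{square}) with $t=3t_j$ now gives
\begin{equation}\label{far}
\|\delta^{1/2}\nabla e_j\|_{\{\delta>12t_j\}}\le Ct_j^{1/2}b_j\le Ch^{1/2}a_j .
\end{equation}

Next, let $i\ge6$, $A_i^*=\{t_i/4<\delta<2t_i\}$ and $H_i=\sum_{j\le i-6}e_j$. Lemma \ref{lem:local} with $A=A_i$ and $t=t_i/4$ shows that
\begin{equation}\label{ai}
a_i\le C\big(\|\nabla(z-\Pi z)\|_{A_i^*}+\|\nabla H_i\|_{A_i^*}+t_i^{-1}\|e-H_i\|_{A_i^*}\big).
\end{equation}
Multiply by $t_i^{1/2}$ and take the $\ell^2$ norm over $i\ge6$. The sets $A_i^*$ have bounded overlap. By (\ref{SZ}) and (\ref{strip}), the first term contributes at most $Ch$. For $j\le i-6$ we have $A_i^*\subset\{\delta>12t_j\}$, so the second term contributes at most $C\Sigma$, by Minkowski's inequality and (\ref{far}). For $j\ge i-5$ we have $\delta+t_j\le Ct_j$ on $A_i^*$, so (\ref{bj}) gives
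\begin{equation*}
t_i^{-1/2}\|e-H_i\|_{A_i^*}\le Ct_i^{-1/2}\sum_{j\ge i-5}t_jb_j\le C2^{-i/2}\Sigma .
\end{equation*}
The layers $i\le5$ contribute at most $C\Sigma$ to $X$. Altogether, $X\le C(h+\Sigma)$.

Finally, $a_j\le Ch^{1/2}$ by Lemma \ref{lem:eig}. For any integer $J$, the Cauchy--Schwarz inequality therefore gives
\begin{equation*}
\Sigma\le CJh+\sum_{j\ge J}2^{-j/2}t_j^{1/2}a_j\le CJh+C2^{-J/2}X .
\end{equation*}
We fix $J$ large enough to absorb the last term.
\end{proof}

\begin{theorem}\label{thm:vol}
If $\Omega\in\mathcal L$, then $\mathcal E_\Omega\le Ch|\log h|^{1/2}$. If $\Omega\in\mathcal C$, then $\mathcal E_\Omega\le Ch$.
\end{theorem}
\begin{proof}
Let $e=u-P_hu$. Expanding the quadratic terms and using Lemma \ref{lem:eig}, we have
\begin{equation}\label{L1}
\mathcal E_\Omega\le C\|S-S_h\|_{L^1(\Omega)}\le C\int_\Omega|\nabla u||\nabla e|\dd x+Ch .
\end{equation}
On $\mathcal C$ the integral is at most $Ch$. On $\mathcal L$, by (\ref{strip}), each of the $O(|\log h|)$ layers $A_j$ contributes at most $C$ to $\|(\delta+h)^{-1/2}\nabla u\|^2$. The Cauchy--Schwarz inequality and Lemma \ref{lem:weighted} finish the proof.
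\end{proof}

\subsection{Boundary type}
We need a substitute for $W^{2,\infty}$ regularity that is uniform on $\mathcal C$. Decompose $\Omega$ into dyadic Whitney cubes $Q$ with sides $s_Q$, so that $s_Q\le\delta\le Cs_Q$ on $Q$. Put
\begin{equation*}
m_Q=\sup_Q|\nabla^2u|,\qquad \ell(s)=1+|\log s| .
\end{equation*}
We use three elementary facts about Lipschitz boundaries. Every ball of radius $s$ meets $\Gamma$ in measure at most $Cs^{d-1}$. It does so in measure at least $cs^{d-1}$ if it is centred on $\Gamma$ and $s\le2R$. It meets at most $C(s/\sigma)^{d-1}$ Whitney cubes of side $\sigma\le s$.

\begin{lemma}\label{lem:hess}
If $\Omega\in\mathcal C$, then $\|\nabla u\|_{L^\infty(\Omega)}\le C$, and for every dyadic $\sigma$,
\begin{equation*}
\sum_{s_Q=\sigma}m_Q\le C\sigma^{1-d}\ell(\sigma).
\end{equation*}
\end{lemma}
\begin{proof}
We have $\|u\|_{L^\infty}\le C\|u\|_{H^2}\le C$. Quadratic barriers in supporting slabs give $|u|\le C\delta$, and the interior gradient estimate gives $|\nabla u|\le C$.

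Let $\varphi$ be the Minkowski gauge of $\Omega$. It is convex and homogeneous of degree one, $\Omega=\{\varphi<1\}$, and $1/R\le|\nabla\varphi|\le1/r_0$ almost everywhere. The measure $\mu=\Delta\varphi$ is nonnegative and satisfies $\mu(\tau\Omega)=\tau^{d-1}\mu(\Omega)$ and $\mu(\Omega)\le C$. Since $|\varphi-1|<s/r_0$ on $\Gamma^s$,
\begin{equation}\label{mu}
\mu(\Gamma^s)\le Cs\qquad\text{for }s\le CR .
\end{equation}
Convexity gives $|{\rm D}^2\varphi|\le C\mu$. By Poincar\'e's inequality, there is an affine $a$ with $\|\varphi-a\|_{L^1(B(x,2s))}\le Cs^2\mu(B(x,2s))$. A convex function $v$ satisfies $|\nabla v|\le Cs^{-d-1}\|v\|_{L^1(B(x,2s))}$ on $B(x,s)$ \cite[Section 6.3]{EG}. Thus $\nabla\varphi$ oscillates by at most $Cs^{1-d}\mu(B(x,2s))$ on $B(x,s)$.

Fix $x\in\Omega$ at which $\varphi$ is differentiable. The half-space $\mathbb H=\{y:\nabla\varphi(x)\cdot y<1\}$ contains $\Omega$ and supports it. For $y\in\Gamma\cap B(x,s)$, Euler's identity gives
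\begin{equation}\label{flat}
\dist(y,\partial\mathbb H)=\frac{\varphi(y)-\varphi(x)-\nabla\varphi(x)\cdot(y-x)}{|\nabla\varphi(x)|}\le Cs^{2-d}\mu(B(x,2s)).
\end{equation}
Let $E$ be the fundamental solution of $-\Delta$, let $y^*$ be the reflection of $y$ in $\partial\mathbb H$, and put $\mathcal G(\xi,y)=E(\xi-y)-E(\xi-y^*)$. For $\xi\in\Omega$, Green's formula reads
\begin{equation*}
u(\xi)=\lambda\int_\Omega\mathcal G(\xi,y)u(y)\dd y+\int_\Gamma\mathcal G(\xi,y)\partial_nu(y)\dd s(y).
\end{equation*}
The first integral is the Newtonian potential of the odd reflection of $u$, extended by zero. This density is Lipschitz with bounded support, so the Hessian of the integral is bounded by $C$. Since $|\xi-y^*|\ge|\xi-y|$, we have
$|\nabla_\xi^2\mathcal G(\xi,y)|\le C\dist(y,\partial\mathbb H)|\xi-y|^{-d-1}$.
Take $\xi=x$ and split $\Gamma$ into the shells $s/2\le|x-y|<s$ with $s$ dyadic. By (\ref{flat}), a shell contributes at most $Cs^{-d}\mu(B(x,2s))$ to $|\nabla^2u(x)|$. Hence
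\begin{equation*}
m_Q\le C+C\sum_{s_Q\le s\le4R}s^{-d}\mu(Q^{2s}).
\end{equation*}
For $s_Q=\sigma\le s$, the sets $Q^{2s}$ lie in $\Gamma^{Cs}$ and overlap at most $C(s/\sigma)^{d-1}$ times. By (\ref{mu}), each of the $O(\ell(\sigma))$ scales $s$ contributes at most $C\sigma^{1-d}$ to the sum over these cubes.
\end{proof}

We measure errors near the boundary by
\begin{equation*}
\N_t(v)=t^{-d/2}\int_\Gamma\|v\|_{B(y,t)}\dd s(y).
\end{equation*}

\begin{lemma}\label{lem:dual}
Let $\Omega\in\mathcal C$, $e=u-P_hu$ and $h\le t\le2R$. Then
\begin{equation*}
t^{-1}\N_t(e)\le C\sum_{i\ge0}\frac{h}{2^it}\,\N_{2^{i+1}t}(\nabla e).
\end{equation*}
\end{lemma}
\begin{proof}
With the convention $0/0=0$, define
\begin{equation*}
f=t^{-d/2}\int_\Gamma\frac{e\,\mathbf 1_{B(y,t)\cap\Omega}}{\|e\|_{B(y,t)}}\dd s(y),\qquad z=Tf .
\end{equation*}
Then $\N_t(e)=(e,f)$, the function $f$ vanishes outside $\{\delta<t\}$, and $\|f\|_{B(x,t)}\le Ct^{d/2-1}$ for all $x$.

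We first show that $|z|\le Ct$. Let $\kappa$ be $E$ minus its average over balls of radius $t$. Then $\kappa\ge0$, it vanishes outside $B(0,t)$, and $\|\kappa\|_{L^2(\mathbb R^d)}=Ct^{2-d/2}$. Thus $z_1=\kappa*|f|$ satisfies
\begin{equation*}
0\le z_1\le Ct,\qquad -\Delta z_1\ge|f|-Ct^{-1}\mathbf 1_{\{\delta<2t\}}\quad\text{in }\Omega .
\end{equation*}
Since $\delta$ is concave, $z_2=\int_0^\delta(2t-\tau)_+\dd\tau$ satisfies $0\le z_2\le2t^2$ and $-\Delta z_2\ge\mathbf 1_{\{\delta<2t\}}$. The maximum principle gives $|z|\le z_1+Ct^{-1}z_2\le Ct$.

For $x\in\Omega$ put $\tau=(\delta(x)+t)/4$. Apply the convex $H^2$ estimate to $z$ times a cutoff, and then Caccioppoli's inequality. This gives
\begin{equation}\label{locH2}
\|\nabla^2z\|_{B(x,\tau)}\le C\big(\|f\|_{B(x,2\tau)}+t\tau^{d/2-2}\big)\le Ct\tau^{d/2-2},
\end{equation}
because $f$ vanishes on $B(x,2\tau)$ unless $\tau\le t$.

Let $D_0=\{\delta\le t\}$ and $D_i=\{2^{i-1}t<\delta\le2^it\}$ for $i\ge1$. Consider a nonempty $D_i$ and put $s=2^it$. By (\ref{locH2}) and a finite covering, $\|\nabla(z-I_hz)\|_{D_i\cap B(y,2s)}\le Chts^{d/2-2}$ for $y\in\Gamma$. Each point of $D_i$ lies in $B(y,2s)$ for a set of $y\in\Gamma$ of measure at least $cs^{d-1}$. Therefore
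\begin{equation*}
\int_{D_i}|\nabla e||\nabla(z-I_hz)|\dd x\le Cs^{1-d}\,hts^{d/2-2}\int_\Gamma\|\nabla e\|_{B(y,2s)}\dd s(y)\le C\frac{ht}{s}\N_{2s}(\nabla e).
\end{equation*}
Sum over $i$ and use $\N_t(e)=(\nabla e,\nabla(z-I_hz))$.
\end{proof}

\begin{theorem}\label{thm:bdy}
If $\Omega\in\mathcal C$, then $\mathcal E_{\partial\Omega}\le Ch|\log h|$. If $\Omega\in\mathcal L$, then $\mathcal E_{\partial\Omega}\le C$.
\end{theorem}
\begin{proof}
Let $\Omega\in\mathcal L$. As $u$ is smooth up to the open faces, letting $t\to0$ in (\ref{strip}) gives $\|\partial_nu\|_{L^2(\Gamma)}\le C$. Also $\|\partial_nu_h\|^2_{L^2(\Gamma)}\le Ch^{-1}\|\nabla u_h\|^2_{\{\delta\le h\}}\le C$, by (\ref{strip}) and Lemma \ref{lem:eig}. This proves the second claim.

Now let $\Omega\in\mathcal C$, $e=u-P_hu$, $e_I=u-\Pi u$ and $t\ge h$. We first estimate $e_I$. Since $d/p=1+d/2$, counting the patches that meet a cube $Q$ gives
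\begin{equation*}
\Big(\sum_K\|\nabla^2u\|^2_{L^p(\omega_K\cap Q)}\Big)^{1/2}\le Cm_Q\min(s_Q,h)s_Q^{d/2}.
\end{equation*}
By (\ref{SZ}) and the triangle inequality, $\|\nabla e_I\|_{B(y,t)}$ is at most $C$ times the sum of these quantities over the cubes meeting $B(y,3t)$. Such a cube has $s_Q\le3t$, and it occurs for a set of $y\in\Gamma$ of measure at most $Ct^{d-1}$. Lemma \ref{lem:hess} and $d/2-1\le1/2$ yield
\begin{equation}\label{interp}
\N_t(\nabla e_I)\le C\sum_{\sigma\le3t}\min(\sigma,h)\Big(\frac t\sigma\Big)^{d/2-1}\ell(\sigma)\le C(th)^{1/2}\ell(h),
\end{equation}
where $\sigma$ runs over dyadic numbers.

Next, for $M\ge8$ put $X=\sup_{t\ge Mh}(th)^{-1/2}\N_t(\nabla e)<\infty$. The values $t>R$ contribute at most $C$, because $\|\nabla e\|\le Ch$. For $Mh\le t\le R$, apply Lemma \ref{lem:local} with $A=B(y,t)$ and $H=0$, and integrate over $y\in\Gamma$. With (\ref{interp}) and Lemma \ref{lem:dual} we obtain
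\begin{equation*}
\N_t(\nabla e)\le C\big(\N_{2t}(\nabla e_I)+t^{-1}\N_{2t}(e)\big)\le C(th)^{1/2}\Big(\ell(h)+\frac htX\Big).
\end{equation*}
Thus $X\le C\ell(h)+CX/M$, with $C$ independent of $M$. Fixing $M$ large gives $\N_{Mh}(\nabla e)\le Ch\ell(h)$.

Finally, we pass to the boundary. By the scaled $L^1$ trace inequality on the boundary elements and Lemma \ref{lem:hess},
\begin{equation*}
\|\partial_ne\|_{L^1(\Gamma)}\le C\N_{Mh}(\nabla e)+C\|\nabla^2u\|_{L^1(\{\delta\le h\})}\le Ch\ell(h)+C\sum_{\sigma\le h}\sigma\ell(\sigma)\le Ch\ell(h).
\end{equation*}
The scaled $L^2$ trace inequality, $\|\nabla^2u\|\le C$ and Lemma \ref{lem:eig} give
\begin{equation*}
\|\partial_n(P_hu-u_h)\|_{L^2(\Gamma)}\le Ch^{3/2},\qquad \|\partial_n(u-u_h)\|^2_{L^2(\Gamma)}\le Ch .
\end{equation*}
The claim follows from $|\partial_nu|\le C$ and the identity
$(\partial_nu)^2-(\partial_nu_h)^2=2\partial_nu\,\partial_n(u-u_h)-(\partial_n(u-u_h))^2$.
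\end{proof}

\section{Examples attaining the bounds}
From now on $k=1$. We construct planar polygons $Z$ close to the unit disk $\D\subset\mathbb C$. We take $\Omega=Z$ if $d=2$, and $\Omega=Z\times I$ with $I=(-\frac12,\frac12)$ if $d=3$. The mesh on a prism need not have a product structure. If $w$ is the first eigenfunction of a planar domain, that of its prism is $\sqrt2\,w\cos\pi x_3$.

\begin{lemma}\label{lem:conf}
There is an absolute $\varepsilon_0>0$ with the following property. Let $\Phi$ map $\D$ conformally onto a bounded domain $G$, with $\||\Phi'|^2-1\|_{L^8(\D)}\le\varepsilon_0$. Then $\lambda_1(G)\le6$ and $\lambda_2(G)\ge14$. If $w\ge0$ is the normalized first eigenfunction of $G$, then $W=w\circ\Phi$ satisfies
\begin{equation*}
\|W\|_{C^2(\overline\D)}\le C,\qquad |\nabla W(\zeta)|\ge c\quad\text{for }\tfrac12\le|\zeta|\le1 .
\end{equation*}
\end{lemma}
\begin{proof}
With $m=|\Phi'|^2$, the eigenvalue problem becomes $-\Delta W=\lambda mW$ in $H^1_0(\D)$. We have $|\int_\D(m-1)v^2|\le C\varepsilon_0\int_\D|\nabla v|^2$. The eigenvalue bounds thus follow from the min-max principle, since $\lambda_1(\D)\approx5.78$ and $\lambda_2(\D)\approx14.68$.

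As $W$ is bounded in $H^1_0\subset L^8$, it is bounded in $W^{2,4}(\D)\subset C^1(\overline\D)$. In particular $|W|\le C(1-|\zeta|)$. Koebe's distortion theorem gives $|\nabla m|\le Cm/(1-|\zeta|)$. So $mW$ is bounded in $W^{1,4}(\D)$, and $W$ is bounded in $W^{3,4}(\D)\subset C^2(\overline\D)$. By compactness, as $\varepsilon_0\to0$, the function $W$ tends in $C^1(\overline\D)$ to the first eigenfunction of $\D$. The gradient of the latter vanishes only at the origin.
\end{proof}

\begin{lemma}\label{lem:mesh}
There are absolute constants $\varepsilon_1,\rho_0,C_0$ and a fixed class $\mathcal L_0$ with the following property. Let $\beta$ be a $2\pi$-periodic curve with $\|\beta(\vartheta)-\ee^{i\vartheta}\|_{W^{1,\infty}}\le\varepsilon_1$, and let $\nu$ be an integer with $C_0\le\nu h\le2C_0$. Let $Z$ be the polygon with vertices $\beta(2\pi l/\nu)$. Then $\Omega\in\mathcal L_0$, and $\Omega$ has an admissible mesh of size $h$ if $\rho\le\rho_0$.
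\end{lemma}
\begin{proof}
Placing nodes on concentric circles gives a quasi-uniform mesh of the regular $\nu$-gon whose boundary nodes are its vertices. The map $r\ee^{i\vartheta}\mapsto r\beta(\vartheta)$ differs from the identity by a $C\varepsilon_1$-Lipschitz map, and so does its nodal interpolant. For small $\varepsilon_1$, the interpolant carries this mesh to a quasi-uniform mesh of $Z$. The sides of $Z$ make angles $O(\varepsilon_1+h)$ with the circles about the origin, which gives a fixed Lipschitz character for $Z$ and its prism. The prism is meshed in layers.
\end{proof}

We assume $\rho\le\rho_0$ in the rest of this section. The spectral gaps of all examples below exceed $1$, by Lemma \ref{lem:conf} and domain monotonicity.

\subsection{Volume type}
The error of the volume formula controls the total variation of the discrete energy density. We write ${\rm TV}(q;A)$ for the total variation of $q$ in an open set $A$.

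\begin{lemma}\label{lem:TV}
On every admissible mesh, $\mathcal E_\Omega\ge ch\,{\rm TV}(|\nabla u_h|^2;\Omega)$. Fields vanishing on $\Gamma$ suffice for this bound.
\end{lemma}
\begin{proof}
Direct differentiation gives $\dv S=0$ in $\Omega$. So $\int_\Omega S:{\rm D}\V=0$ for compactly supported Lipschitz fields. By a cutoff and dominated convergence, the same holds for Lipschitz fields vanishing on $\Gamma$.

Let $F$ be an interior face, shared by the elements $K^\pm$. On each of them, let $b_F$ be the product of the barycentric coordinates of the vertices of $F$, minus an affine function times the product of all barycentric coordinates. We choose the affine function so that $b_F$ is orthogonal to $\mathbb P_1(K^\pm)$. Extended by zero, $b_F$ is continuous and vanishes on all other faces. Moreover $|\nabla b_F|\le C/h$ and $\int_Fb_F=c_d|F|$ with $c_d>0$.

Take $\V=h\sum_Fb_F\xi_F$ with vectors $|\xi_F|\le1$. Then $\|\V\|_{W^{1,\infty}}\le C$. On each element, $\dv S_h=-2\lambda_hu_h\nabla u_h$ is affine. Integration by parts therefore leaves only the jumps:
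\begin{equation*}
\int_\Omega S_h:{\rm D}\V\dd x=c_dh\sum_F|F|\,\xi_F\cdot[S_h]n_F .
\end{equation*}
Let $g^\pm=\nabla u_h|_{K^\pm}$, with $n_F$ pointing out of $K^+$. Continuity of $u_h$ gives $g^+-g^-=\tau n_F$ for a scalar $\tau$, and hence
\begin{equation*}
[S_h]n_F=(|g^+|^2-|g^-|^2)n_F-2(g^+\!\cdot n_F)g^++2(g^-\!\cdot n_F)g^-=-\tau(g^++g^-).
\end{equation*}
The length of this vector is at least $\big||g^+|^2-|g^-|^2\big|$. Choose $\xi_F$ as its direction.
\end{proof}

\begin{remark}\label{rem:fixed}
On the fixed cube $I^d$, the densities $|\nabla u_h|^2$ converge in $L^1$ to the nonconstant function $|\nabla u|^2$. Lower semicontinuity of the total variation gives $\mathcal E_\Omega\ge ch$, so Theorem \ref{thm:vol} is sharp on $\mathcal C(\frac12,2)$. It also follows that the bound $Ch^{2s}|\V|_{W^{1,\infty}}$ in \cite[Theorem 3.2]{ZH} cannot hold for $s>1/2$. Its proof treats ${\rm D}\V$ as a multiplier on $H^s$, which requires more smoothness of $\V$. This does not conflict with second order convergence for smooth fields.
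\end{remark}

To obtain the logarithm, we let the boundary oscillate slightly at every dyadic scale. Square summable amplitudes keep the domain Lipschitz, whereas the total variation sees their sum. We use the following theorem of Paley, proved in the Appendix.

\begin{lemma}\label{lem:paley}
Let $a_j\ge0$ for $j\ge1$, with $\sum a_j^2\le1$. There is a function $g$, holomorphic in $\D$ and continuous on $\overline\D$, with $|g|\le4$ and Taylor coefficients $\hat g(2^j)=a_j$.
\end{lemma}

\begin{theorem}\label{thm:vollow}
For each sequence as in Lemma \ref{lem:paley} there is a planar $C^1$ domain $G$ with the following property. For every $h\le h_0$, there is a polygon $Z$ with
\begin{equation}\label{between}
(1-h)G\subset Z\subset(1+h)G
\end{equation}
such that $\Omega$ belongs to $\mathcal L_0$ and has an admissible mesh of size $h$. For every such polygon and mesh,
\begin{equation}\label{main}
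\mathcal E_\Omega\ge h\Big(c\sum_{j=1}^Ja_j-C\Big),\qquad J=\lfloor\log_2h^{-1/2}\rfloor,
\end{equation}
where $c$, $C$ and $h_0$ do not depend on the sequence. In particular, for $d=2,3$:
\begin{itemize}
\item[(i)] for every small $h$ there is $\Omega\in\mathcal L_0$ that has admissible meshes of size $h$, and $\mathcal E_\Omega\ge ch|\log h|^{1/2}$ on all of them;
\item[(ii)] there is one domain $G$, independent of $h$, all of whose approximations as above satisfy $\mathcal E_\Omega\ge ch|\log h|^{1/2}/\log|\log h|$ for small $h$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $g$ from Lemma \ref{lem:paley}, fix a small absolute $\varepsilon>0$, and set
\begin{equation*}
\Phi(\zeta)=\int_0^\zeta\ee^{-\varepsilon g(\xi)}\dd\xi,\qquad G=\Phi(\D).
\end{equation*}
Since $|\Phi'-1|\le C\varepsilon$, the map $\Phi$ is bi-Lipschitz on $\overline\D$ and $G$ is a $C^1$ domain. Apply Lemma \ref{lem:mesh} to $\beta(\vartheta)=\Phi(\ee^{i\vartheta})$. The radial functions of $G$ and of the resulting polygon are $C(\varepsilon+h)$-Lipschitz and agree at the vertices. Hence (\ref{between}) holds.

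Now consider any polygon and mesh as in the statement. We first compare $u_h$ with the first eigenfunction $w$ of $G'=(1+h)G$. This domain is the image of $\D$ under $\Psi=(1+h)\Phi$, to which Lemma \ref{lem:conf} applies. Let $d=2$. By (\ref{between}), scaling and Lemma \ref{lem:eig},
\begin{equation*}
\lambda_1(G')\le\lambda_h\le\lambda_1(G')+Ch .
\end{equation*}
Extend $u_h$ by zero and expand it in the eigenfunctions of $G'$. The spectral gap gives $\|\nabla(u_h\mp w)\|^2_{L^2(G')}\le Ch$ for one choice of sign. Thus $q=|\nabla u_h|^2$ satisfies
\begin{equation}\label{q}
\|q-|\nabla w|^2\|_{L^1(Z)}\le Ch^{1/2},\qquad {\rm TV}(q;Z)\le{\rm TV}(|\nabla u_h|^2;\Omega)+C .
\end{equation}
For $d=3$, the same argument on $G'\times I$ compares $u_h$ with $\sqrt2\,w\cos\pi x_3$. Then (\ref{q}) holds for $q=\int_I|\nabla u_h|^2\dd x_3-\pi^2w^2$.

Next we pull $q$ back to the annulus $\mathcal A=\{\frac12<|\zeta|<1-2^{-J-1}\}$. Points of $\Phi(\mathcal A)$ have distance at least $ch^{1/2}$ from $\partial G$, so $\Psi(\mathcal A)\subset(1-h)G\subset Z$ for small $h$. With $W=w\circ\Psi$, we have on $\mathcal A$
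\begin{equation*}
|\nabla w|^2\circ\Psi=(1+h)^{-2}|\nabla W|^2\ee^{2\varepsilon\,{\rm Re}\,g}\ge c_1>0 .
\end{equation*}
Define
\begin{equation*}
Y=\log\max(q\circ\Psi,c_1)-\log\big((1+h)^{-2}|\nabla W|^2\big).
\end{equation*}
The function $\log\max(\cdot,c_1)$ is Lipschitz, and $\log|\nabla W|^2$ is bounded in $C^1(\mathcal A)$. So (\ref{q}) gives
\begin{equation}\label{Y}
\|Y-2\varepsilon\,{\rm Re}\,g\|_{L^1(\mathcal A)}\le Ch^{1/2},\qquad {\rm TV}(Y;\mathcal A)\le C\,{\rm TV}(|\nabla u_h|^2;\Omega)+C .
\end{equation}

Finally, we detect one coefficient of $g$ in each of the disjoint annuli $\mathcal A_j=\{r_j<|\zeta|<r_{j+1}\}$, where $r_j=1-2^{-j}$ and $1\le j\le J$. Test the total variation with the angular unit vector times $\sin(2^j\vartheta)$. Radial cutoffs add no term to the divergence of this field, so
\begin{equation*}
{\rm TV}(Y;\mathcal A_j)\ge2^j\int_{r_j}^{r_{j+1}}\!\!\int_0^{2\pi}Y(r\ee^{i\vartheta})\cos(2^j\vartheta)\dd\vartheta\dd r .
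\end{equation*}
With ${\rm Re}\,g$ in place of $Y$, the inner integral equals $\pi a_jr^{2^j}\ge\pi a_j/4$. Since $r_{j+1}-r_j=2^{-j-1}$, summation over $j$ and (\ref{Y}) give
\begin{equation*}
{\rm TV}(Y;\mathcal A)\ge\frac{\pi\varepsilon}4\sum_{j=1}^Ja_j-C2^Jh^{1/2}\ge\frac{\pi\varepsilon}4\sum_{j=1}^Ja_j-C .
\end{equation*}
Together with (\ref{Y}) and Lemma \ref{lem:TV}, this proves (\ref{main}). For (i), take $a_j=J^{-1/2}$ for $j\le J$ and $a_j=0$ otherwise. For (ii), take $a_j=c_2j^{-1/2}/\log(j+1)$, with $c_2$ chosen so that $\sum a_j^2=1$.
\end{proof}

\begin{remark}
The fields that produce these errors vanish on $\Gamma$. They do not change the shape, and the exact derivative along them is zero. The examples also show that the exponent $1/2$ in Lemma \ref{lem:weighted} cannot be lowered uniformly on $\mathcal L_0$, since (\ref{L1}) and (\ref{strip}) would then give $\mathcal E_\Omega\le Ch$.
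\end{remark}

\subsection{Boundary type}
\begin{theorem}\label{thm:bdylow}
Let $d=2,3$ and $h\le h_0$. In each of the following cases $\Omega$ has admissible meshes of size $h$, and the bound holds on all of them.
\begin{itemize}
\item[(i)] If $Z$ is the regular polygon with $N=\lceil h^{-1/2}\rceil$ sides and conformal radius $1$ about its centre $0$, then $\Omega\in\mathcal C(\frac12,2)$ and $\mathcal E_{\partial\Omega}\ge ch|\log h|$.
\item[(ii)] There is a polygon $Z$ with $\Omega\in\mathcal L_0$ and $\mathcal E_{\partial\Omega}\ge c$.
\end{itemize}
\end{theorem}
\begin{proof}
For $0\le\alpha\le1/40$ and large $N$, consider the Schwarz--Christoffel map given by
\begin{equation*}
\Phi(0)=0,\qquad \Phi'(\zeta)=(1+\zeta^N)^\alpha(1-\zeta^N)^{-\alpha-2/N}.
\end{equation*}
Its image $Z$ is the symmetric equilateral $2N$-gon with vertices on the rays $\arg\zeta=\pi l/N$ and angles alternating between $(1-\alpha-2/N)\pi$ and $(1+\alpha)\pi$. For $\alpha=0$ it is the polygon in (i). As $N\to\infty$, we have $\Phi'\to1$ pointwise, and $|\Phi'|^2\le C(1-|\zeta|)^{-1/10}$. By dominated convergence, Lemma \ref{lem:conf} applies and the moduli of the vertices tend to $1$. The sides make angles $\alpha\pi/2+O(1/N)$ with the circles about the origin. So the piecewise affine parametrization $\beta$ of $\partial Z$ is within $C\alpha+o(1)$ of $\ee^{i\vartheta}$ in $W^{1,\infty}$. For small $\alpha$, Lemma \ref{lem:mesh} provides meshes whenever $\nu$ can be taken to be a multiple of $2N$. This is so for both choices of $N$ below.

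Consider the side $\Phi(\ee^{i\vartheta})$, $0<\vartheta<\pi/N$, with arc length $s$, and put $\psi=N\vartheta/2$. On this side
\begin{equation*}
|\Phi'|=(2\cos\psi)^\alpha(2\sin\psi)^{-\alpha-2/N},\qquad q:=(\partial_nw)^2=|\nabla W|^2|\Phi'|^{-2}.
\end{equation*}
By Lemma \ref{lem:conf}, $\partial_\vartheta\log|\nabla W|^2$ is bounded independently of $N$. Hence
\begin{equation}\label{slope}
\frac{{\rm d}q}{{\rm d}s}=|\nabla W|^2|\Phi'|^{-3}\big(\alpha N\tan\psi+(\alpha N+2)\cot\psi+O(1)\big).
\end{equation}
The exact density $(\partial_nu)^2$ equals $q$ for $d=2$, and $2q\cos^2\pi x_3$ for $d=3$. The discrete density is constant on each boundary face $F$ of the mesh. For $d=3$ we use only lateral faces that meet $\{|x_3|\le1/4\}$. Each $F$ contains a $(d-1)$-dimensional cube of side $ch$ aligned with the direction of $s$. Therefore
\begin{equation}\label{const}
\int_F\big|(\partial_nu)^2-(\partial_nu_h)^2\big|\dd s\ge ch|F|\inf_F\frac{{\rm d}q}{{\rm d}s}.
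\end{equation}

For (i), let $\alpha=0$ and fix a small $c_0>0$. We have $|\Phi'|\ge1$ for $0<\vartheta\le c_0/N$. For $h\le\vartheta\le c_0/N$ we also have $|\Phi'|\le(Nh/2)^{-2/N}\le2$, and (\ref{slope}) gives ${\rm d}q/{\rm d}s\ge c/(N\vartheta)$. A face meeting $\{2h\le\vartheta\le c_0/(2N)\}$ lies in this range, and $\vartheta$ varies on it by a bounded factor. Summing (\ref{const}) over these faces, at all $N$ corners, gives
\begin{equation*}
\mathcal E_{\partial\Omega}\ge cN\int_{2h}^{c_0/(2N)}\frac h{N\vartheta}\dd\vartheta=ch\log\frac{c_0}{4Nh}\ge ch|\log h| .
\end{equation*}

For (ii), fix a small $\alpha>0$ and take $N=\lceil C_0/(2h)\rceil$. Since $\tan\psi+\cot\psi=1/(\sin\psi\cos\psi)\ge2$, formula (\ref{slope}) gives on the whole side
\begin{equation*}
\frac{{\rm d}q}{{\rm d}s}\ge c\alpha N(\sin\psi)^{3\alpha+6/N-1}(\cos\psi)^{-1-3\alpha}\ge c\alpha N .
\end{equation*}
Summing (\ref{const}) over all sides yields $\mathcal E_{\partial\Omega}\ge c\alpha Nh\ge c$.
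\end{proof}

\begin{remark}
The proof uses only that the discrete density is constant on each boundary face. No other facewise constant density can therefore do better. Part (i) also shows that the rate $h|\log h|^{1-1/d}$ of \cite[Theorem 3.4]{ZH} does not extend uniformly to convex polytopes. It does not contradict that theorem, because $u\notin W^{2,\infty}$ on these domains.
\end{remark}

\section{Conclusions}
We have determined the worst-case errors of the two approximate shape gradients of a simple, separated Dirichlet eigenvalue, for linear elements on quasi-uniform meshes. In the operator norms of \cite{ZH}, the volume formula gains only one logarithm over the boundary formula on convex polytopes. On Lipschitz polytopes it keeps the rate $h|\log h|^{1/2}$, while the boundary formula does not converge uniformly. The fields behind our lower bounds oscillate on the scale of the mesh. We make no claim of sharpness for a fixed smooth field or for piecewise linear fields on the same mesh, and we have not treated the Neumann problem.

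\appendix
\section{Bounded holomorphic functions with prescribed lacunary coefficients}
We prove Lemma \ref{lem:paley} by the Rudin--Shapiro type recursion of \cite{Fournier}. Suppose first that the sequence is finite and has $\ell^2$ norm $1$. Set $p_0=0$, $q_0=1$ and
\begin{equation*}
p_j=p_{j-1}+a_j\zeta^{2^j}q_{j-1},\qquad q_j=q_{j-1}-a_j\zeta^{-2^j}p_{j-1}.
\end{equation*}
By induction, the exponents in $p_j$ lie in $[1,2^j]$, and those in $q_j-1$ lie in $[1-2^j,-1]$. So $p_j-p_{j-1}$ has exponents in $(2^{j-1},2^j]$, and its coefficient at $2^j$ is $a_j$. On the unit circle the cross terms cancel, and
\begin{equation*}
|p_j|^2+|q_j|^2=(1+a_j^2)(|p_{j-1}|^2+|q_{j-1}|^2)=\prod_{i\le j}(1+a_i^2)\le\ee .
\end{equation*}
By scaling, every finite sequence $a$ is thus interpolated by a polynomial bounded on $\overline\D$ by $\sqrt{\ee}\,\|a\|_{\ell^2}$.

A general sequence of norm at most $1$ splits into consecutive finite blocks of norms at most $1,\frac12,\frac14,\dots$. Extend each block by zeros and add the corresponding polynomials. The series converges uniformly on $\overline\D$. Its sum $g$ has the required coefficients, and $|g|\le2\sqrt{\ee}<4$. \qed

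\end{document}
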